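# A SHORT PROOF OF SUPERQUADRATIC CONVERGENCE FOR A MULTIPOINT METHOD UNDER A CENTER-HÖLDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Cabuzel and Pietrus on a multipoint method for the inclusion $0\in f(x)+F(x)$ in Banach spaces. Suppose that $F$ has closed graph, $\nabla^2f$ is $\alpha$-center-Hölder at a solution $x^*$, and $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$. Then from every point close enough to $x^*$ the method can generate a sequence converging to $x^*$ with order at least $2+\alpha$. We recover the full range of error constants of the original theorem. The proof rests on the fact that the error of the method vanishes on quadratic polynomials.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a function and $F:X\rightrightarrows Y$ a set-valued map. Equations, systems of inequalities and variational inequalities can all be put in the form

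$$0\in f(x)+F(x).\tag{1}$$

When $(f+F)^{-1}$ is pseudo-Lipschitz in the sense of Aubin [2] and $\nabla f$ is Lipschitz, Dontchev [7] showed that Newton's method for (1) produces a locally quadratically convergent sequence. Geoffroy, Hilout and Pietrus [11] reached order three by using a Lipschitz second derivative. Jean-Alexis and Pietrus [14] treated a scheme involving only first derivatives, which is superquadratic when $\nabla^2f$ is Hölder.

The multipoint method of Cabuzel and Pietrus is

$$0\in f(x_k)+\sum_{i=1}^Ma_i\nabla f\big(x_k+\beta_i(x_{k+1}-x_k)\big)(x_{k+1}-x_k)+F(x_{k+1}),\tag{2}$$

where the real numbers $a_i,\beta_i$ satisfy

$$\sum_{i=1}^Ma_i=1,\qquad\sum_{i=1}^Ma_i\beta_i=\frac12.\tag{3}$$

They studied it for Lipschitz $\nabla^2f$ in [4] and for center-Hölder $\nabla^2f$ in [3]. Argyros and Hilout [1] then considered more general moduli of continuity. More recently, Roubal and Valdman [16] obtained order $2+\alpha$ for a different scheme, of Halley type, using a Hölder second derivative and a perturbation theorem for metric regularity.

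Our purpose is to simplify the proof of the main theorem of [3]. The original argument transfers the pseudo-Lipschitz property from $f+F$ to an auxiliary map. It then checks the hypotheses of the Dontchev–Hager fixed point lemma [8] by three separate multi-term estimates. We need neither the auxiliary map nor these computations. By (3), the error of the method does not change when the quadratic Taylor polynomial is subtracted from $f$. After this subtraction no cancellation remains to be found, and the triangle inequality gives every bound we need. One successive approximation, written out in full, finishes the proof.

The ingredients are classical. Viewing a Newton-type step as a perturbation of the original inclusion is common to the general frameworks of Geoffroy and Pietrus [12], Dontchev and Rockafellar [9], and Klatte and Kummer [15], in which the approximation error must still be estimated for each method. Subtracting a polynomial annihilated by an error functional is Peano's device (see [5]). Frontini and Sormani [10] derived third-order methods for equations from quadrature rules exact on affine functions. The successive approximation is that of Lyusternik and Graves [13], which also underlies [8]. Our contribution is the short proof obtained by combining these ideas.

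Section 2 contains the assumptions and the error estimate, and Section 3 the convergence theorem.

## 2. Notation, definitions and a preliminary result

We write $B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\operatorname{dist}(x,A)=\inf_{z\in A}\|x-z\|$, with $\inf\emptyset=+\infty$. For $G:X\rightrightarrows Y$ we put $G^{-1}(y)=\{x:y\in G(x)\}$.

**Definition 2.1.** Let $\bar y\in G(\bar x)$. The map $G^{-1}$ is *pseudo-Lipschitz* around $(\bar y,\bar x)$, with constants $a,b>0$ and modulus $L\ge0$, if

$$\operatorname{dist}(z,G^{-1}(y'))\le L\|y'-y\|\quad\text{for all }y,y'\in B_b(\bar y)\text{ and }z\in G^{-1}(y)\cap B_a(\bar x).$$

Let $x^*$ be a solution of (1). The assumptions are those of [3]:

- **(H1)** $f$ is twice Fréchet differentiable on an open neighborhood $\Omega$ of $x^*$, and $\nabla^2f$ is $\alpha$-center-Hölder at $x^*$, with $\alpha\in\,]0,1]$; that is, $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le K_2\|x-x^*\|^\alpha$ for $x\in\Omega$.
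- **(H2)** The graph of $F$ is closed.
- **(H3)** $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with constants $a,b$ and modulus $L$.

Translating the variable, we take $x^*=0$ everywhere except in the statement of Theorem 3.1. Set $G=f+F$ and

$$C=\frac{K_2}{(1+\alpha)(2+\alpha)}\Big(1+(2+\alpha)\sum_{i=1}^M|a_i|\,|1-\beta_i|^{1+\alpha}\Big).$$

For $u$ and $x$ near $0$, the *error* of the method is

$$R_u(x)=f(x)-f(u)-\sum_{i=1}^Ma_i\nabla f(p_i)(x-u),\qquad p_i=u+\beta_i(x-u).$$

With this notation, (2) reads

$$R_{x_k}(x_{k+1})\in G(x_{k+1}).\tag{4}$$

We use two facts from differential calculus [6, Chapter VIII]. One is the symmetry of the second Fréchet derivative. The other is the mean value inequality: if $\varphi$ (vector-valued) and $\psi$ (real-valued) are differentiable on $[0,1]$ and $\|\varphi'\|\le\psi'$, then $\|\varphi(1)-\varphi(0)\|\le\psi(1)-\psi(0)$.

**Lemma 2.1.** *Assume (3) and (H1). Then*

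(a) *$\|R_u(0)\|\le C\|u\|^{2+\alpha}$ for all $u$ near $0$;*

(b) *$R_u(x)$ and its derivative $\nabla R_u(x)$ with respect to $x$ tend to $0$ as $(u,x)\to(0,0)$.*

*Proof.* Let $P(x)=f(0)+\nabla f(0)x+\frac12\nabla^2f(0)(x,x)$. The function $\varphi(t)=\nabla P(u+t(x-u))(x-u)$ is affine in $t$, so (3) gives

$$\sum_ia_i\varphi(\beta_i)=\varphi(\tfrac12)=\int_0^1\varphi(t)\,dt=P(x)-P(u).$$

Hence $f$ may be replaced by $g=f-P$ in the definition of $R_u(x)$.

We have $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g(x)\|\le K_2\|x\|^\alpha$. Two applications of the mean value inequality on the segment $[0,x]$ give, for $x$ near $0$,

$$\|\nabla g(x)\|\le\frac{K_2\|x\|^{1+\alpha}}{1+\alpha},\qquad\|g(x)\|\le\frac{K_2\|x\|^{2+\alpha}}{(1+\alpha)(2+\alpha)}.$$

Inserting these bounds term by term in

$$R_u(0)=-g(u)+\sum_ia_i\nabla g\big((1-\beta_i)u\big)u$$

gives (a). Since $g$, $\nabla g$ and $\nabla^2g$ all tend to $0$ at the origin, (b) follows from the expression of $R_u(x)$ in terms of $g$ and from

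$$\nabla R_u(x)=\nabla g(x)-\sum_ia_i\big[\nabla g(p_i)+\beta_i\nabla^2g(p_i)(\,\cdot\,,x-u)\big].\qquad\blacksquare$$

## 3. Description and convergence analysis

The argument has two steps:

- Given $u$ near the solution, we solve $R_u(z)\in G(z)$ by successive approximation starting at the solution. Part (b) of Lemma 2.1 makes the process converge, and part (a) bounds its total length.
- We take $u=x_k$ and $x_{k+1}=z$, and repeat.

**Theorem 3.1** (Cabuzel and Pietrus [3]). *Let $x^*$ solve (1), and assume (3) and (H1)–(H3). For every*

$$c>LC=\frac{LK_2}{(1+\alpha)(2+\alpha)}\Big(1+(2+\alpha)\sum_{i=1}^M|a_i|\,|1-\beta_i|^{1+\alpha}\Big)$$

*there is $\delta>0$ such that each $x_0\in B_\delta(x^*)$ is the first term of a sequence $(x_k)$ which satisfies (2), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^{2+\alpha}\qquad(k\ge0).\tag{5}$$

We first carry out a single step of the method.

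**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, let $c>LC$. There is $\delta>0$ with $c\delta^{1+\alpha}<1$ such that, for every $u\in B_\delta(0)$, the inclusion $R_u(z)\in G(z)$ has a solution with $\|z\|\le c\|u\|^{2+\alpha}$.*

*Proof.* Since $c>LC$, we can choose $\ell>L$ and $q\in\,]0,1[$ with $\ell C\le(1-q)c$. By Lemma 2.1, there is $\delta\in\,]0,a]$ with $c\delta^{1+\alpha}<1$ such that, for all $u,x\in B_\delta(0)$,

$$\ell\|R_u(0)\|\le(1-q)c\|u\|^{2+\alpha},\qquad\|R_u(x)\|\le b,\qquad\ell\|\nabla R_u(x)\|\le q.\tag{6}$$

In particular, $R_u$ is $(q/\ell)$-Lipschitz on $B_\delta(0)$. Fix $u\in B_\delta(0)$ and put $r=c\|u\|^{2+\alpha}\le\delta$.

Start from $z_0=0$ and $y_0=0\in G(z_0)$. Suppose that we have constructed $z_j\in B_r(0)$ and $y_j\in G(z_j)\cap B_b(0)$ for $j\le n$. Put $y_{n+1}=R_u(z_n)$, which lies in $B_b(0)$ by (6). By (H3) and $\ell>L$, there is $z_{n+1}$ with

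$$y_{n+1}\in G(z_{n+1}),\qquad\|z_{n+1}-z_n\|\le\ell\|y_{n+1}-y_n\|$$

(if $y_{n+1}=y_n$, take $z_{n+1}=z_n$). By (6), the first step has length $\|z_1-z_0\|\le\ell\|R_u(0)\|\le(1-q)r$, and for $1\le j\le n$,

$$\|z_{j+1}-z_j\|\le\ell\|R_u(z_j)-R_u(z_{j-1})\|\le q\|z_j-z_{j-1}\|.$$

Thus $\|z_{j+1}-z_j\|\le(1-q)q^jr$ for $0\le j\le n$. Summing gives $z_{n+1}\in B_r(0)$, so the construction continues.

The same bound shows that $(z_n)$ is a Cauchy sequence. Let $z\in B_r(0)$ be its limit. We have $R_u(z_n)-f(z_{n+1})\in F(z_{n+1})$ for all $n$, and $R_u$ and $f$ are continuous on $B_\delta(0)$. By (H2), $R_u(z)-f(z)\in F(z)$, that is, $R_u(z)\in G(z)$. $\blacksquare$

*Proof of Theorem 3.1.* Take $\delta$ from Proposition 3.1. Given $x_k\in B_\delta(0)$, let $x_{k+1}$ be a point $z$ which the proposition provides for $u=x_k$. Then (4), hence (2), and (5) hold. Moreover $\|x_{k+1}\|\le c\delta^{1+\alpha}\|x_k\|$ with $c\delta^{1+\alpha}<1$. So the sequence stays in $B_\delta(0)$ and tends to $0$. $\blacksquare$

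**Concluding remarks.** Although Lemma 2.1 bounds each term separately, the condition $c>LC$ cannot in general be weakened, even to $c\ge LC$. Take $X=Y=\mathbb R$, $F=\{0\}$, $f(x)=x+x^3$ and $x^*=0$, with $(a_1,a_2)=(\frac32,-\frac12)$ and $(\beta_1,\beta_2)=(1,2)$. The hypotheses hold with $\alpha=1$, $K_2=6$ and $L=1$, so $LC=\frac52$. Here $R_u(x)=\frac52(x-u)^3$, and the first step of the method is

$$x_1+x_1^3=\tfrac52(x_1-x_0)^3.$$

If $x_0>0$ and $|x_1|<x_0$, the right-hand side is negative. Hence $x_1<0$ and

$$|x_1|=\tfrac52(|x_1|+x_0)^3-|x_1|^3>\tfrac52x_0^3.$$

Thus, for $c=LC$ and all small $x_0>0$, no choice of $x_1$ satisfies both (2) and (5).
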